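# Local linear mean residual life estimation: a short proof of the limit theorems under a finite second moment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Abdous and Berred estimated the mean residual life function by local linear smoothing of its empirical version. We give a short proof of their two limit theorems, for a continuous distribution with a finite second moment, a symmetric kernel density with support $[-1,1]$ and any deterministic bandwidth tending to zero. The bias and variance tend to zero at every point. The standardized estimator is asymptotically normal at every fixed point below the right end of the support, without the third moment assumed in the original proof. Both results follow from one elementary inequality at a single threshold.

*MSC:* Primary 62G05; Secondary 62G20

*Keywords:* Mean residual life function; Local linear fitting; Kernel smoothing; Mean square linearization; Asymptotic normality

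## 1. Introduction

Consider a real random variable $X$ with a finite mean and distribution function $F$. Write $\bar F=1-F$ and $U_F=\sup\{x:F(x)<1\}\le\infty$. The mean residual life (MRL) function of $X$ is

$$
e(x)=\begin{cases}E(X-x\mid X>x)&\text{if }x<U_F,\\ 0&\text{if }x\ge U_F.\end{cases}
$$

From independent copies $X_1,\dots,X_n$ of $X$, it is estimated by the average excess

$$
e_n(x)=\frac1{N(x)}\sum_{i=1}^n (X_i-x)\mathbb 1_{[X_i>x]},\qquad N(x)=\sum_{i=1}^n\mathbb 1_{[X_i>x]},
\tag{1.1}
$$

with $e_n(x)=0$ when $N(x)=0$. Yang (1978) studied the consistency of $e_n$ and its Gaussian limit process on a finite interval. Csörgő and Zitikis (1996) and Hall and Wellner (2017) treated the half line. Smooth estimators were examined by Chaubey and Sen (1999), by Chaubey and Sen (2008) under censoring, and by Fauzi and Maesono (2020), among others.

We are concerned with the estimator of Abdous and Berred (2005). Let $K$ be a symmetric probability density with support $[-1,1]$, and let $h=h_n>0$ be a deterministic bandwidth. Their estimator $\hat a_{0n}(x)$ is the intercept of the line that minimizes

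$$
\int_{-\infty}^{U_F}K\Big(\frac{y-x}{h}\Big)\,[e_n(y)-a_0-a_1(y-x)]^2\,dy .
$$

Put $\eta=\min\{1,(U_F-x)/h\}$. If $\eta\le-1$, the estimator is set to $0$. Otherwise, with $\kappa_j=\int_{-1}^{\eta}v^jK(v)\,dv$,

$$
\hat a_{0n}(x)=\int_{-1}^{\eta}W_0(v,\eta)\,e_n(x+hv)\,dv,\qquad 
W_0(v,\eta)=\frac{\kappa_2-v\kappa_1}{\kappa_0\kappa_2-\kappa_1^2}\,K(v).
\tag{1.2}
$$

The denominator is positive by the Cauchy–Schwarz inequality, so $W_0(\cdot,\eta)$ is integrable. Symmetry gives $W_0(\cdot,1)=K$.

For continuous $F$ with a finite second moment and $h\to0$, Abdous and Berred showed that the bias and variance of $\hat a_{0n}(x)$ tend to zero. Assuming a third moment as well, they obtained asymptotic normality. Their proof starts from an exact formula for $\operatorname{Cov}(e_n(u),e_n(v))$, derived from multinomial sums, and bounds its terms separately. It then computes a projection in the sense of Hájek (1968), compares the two variances and checks Lyapunov's condition.

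Another route to a normal limit is to integrate Yang's functional limit theorem against $K$. This rests on a tightness argument. Moreover, weak convergence does not control $E\hat a_{0n}(x)$ or $\operatorname{Var}\hat a_{0n}(x)$, which are the subject of the first theorem and the norming constants of the second.

The proof below needs neither the covariance formula nor process convergence. At a single threshold, the error made in linearizing $e_n$ is exactly the estimation error multiplied by the relative fluctuation of a binomial count. Its mean square can therefore be bounded by conditioning on that count. A mean square bound survives averaging against $K$, and it controls the mean, the variance and the limit law together. The only limit theorem of probability that we need, apart from Slutsky's lemma, is the central limit theorem for one i.i.d. sequence.

The ingredients are classical. The ratio identity behind (3.1) is used by Hall and Wellner (2017, Section 2), whose introduction also explains the limiting variance by viewing the exceedances as a sample of size $N(x)$. That variance goes back to Yang (1978). The inverse moment (3.3) is in Chao and Strawderman (1972), and its use together with $1/N\le2/(N+1)$ is familiar from partitioning regression estimates (Györfi et al., 2002, Lemma 4.1). Our contribution is to apply these devices to the linearization error, and to observe that the resulting bound suffices for both theorems.

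Section 2 states the results and comments on their assumptions. Section 3 contains the proofs.

## 2. Asymptotic properties of $\hat a_{0n}(x)$

The first result is Theorem 2.1 of Abdous and Berred (2005), including the moving boundary points treated in their proof.

**Theorem 2.1.** *Let $F$ be continuous with $EX^2<\infty$, let $K$ be a symmetric probability density with support $[-1,1]$, and let $h\to0$ as $n\to\infty$. Then, for every fixed real $x$,*

$$
E\hat a_{0n}(x)-e(x)\to0\qquad\text{and}\qquad \operatorname{Var}\hat a_{0n}(x)\to0 .
\tag{2.1}
$$

*If $U_F<\infty$, the same holds along $x=U_F-\vartheta h$ for every fixed $\vartheta\in(-1,1]$.*

To state the inequality on which everything rests, define for $u<U_F$

$$
m(u)=E\big((X-u)^2\mid X>u\big),\qquad \sigma^2(u)=m(u)-e^2(u),
$$

$$
\psi_u(t)=\frac{t-u-e(u)}{\bar F(u)}\,\mathbb 1_{[t>u]},\qquad L_n(u)=\frac1n\sum_{i=1}^n\psi_u(X_i).
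$$

The variable $\psi_u(X)$ has mean $0$ and variance $\sigma^2(u)/\bar F(u)$.

**Lemma 2.1.** *Let $EX^2<\infty$, $u<U_F$ and $\lambda=n\bar F(u)$. Then*

$$
E\big[e_n(u)-e(u)-L_n(u)\big]^2\le\frac{2m(u)}{\lambda^2}\Big(1+\frac1\lambda\Big).
\tag{2.2}
$$

The second result is Theorem 2.2 of Abdous and Berred (2005), with the assumption $E|X|^3<\infty$ removed.

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, fix $x<U_F$. Then*

$$
n\operatorname{Var}\hat a_{0n}(x)\to\frac{\sigma^2(x)}{\bar F(x)}>0
\qquad\text{and}\qquad
\frac{\hat a_{0n}(x)-E\hat a_{0n}(x)}{\sqrt{\operatorname{Var}\hat a_{0n}(x)}}\xrightarrow{d}N(0,1).
$$

**Remark 2.1.** The original statement of Theorem 2.2 does not name the range of $x$. Its proof divides by $\bar F(x)$ and concerns a fixed $x<U_F$, and without this restriction the statement is false. For a fixed $x>U_F$, the estimator is identically zero for large $n$. For $x=U_F$, and more generally for $x=U_F-\vartheta h$, take $\bar F(y)=(1-y)^4$ on $[0,1]$ and $h=n^{-1/3}$. The estimator vanishes unless some observation exceeds $1-2h$, so

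$$
P\big(\hat a_{0n}(x)\ne0\big)\le n(2h)^4\to0 .
$$

Any standardization then has an atom whose mass tends to one, which rules out a normal limit.

**Remark 2.2.** The moment condition on the right tail cannot be weakened. Write $t_+=\max(t,0)$. If $EX_+^2=\infty$, then $U_F=\infty$, and (1.1) and (1.2) give $\hat a_{0n}(x)\ge (X_1-x-h)_+/n$. Thus $\hat a_{0n}(x)$ has an infinite second moment for every $n$ and $x$.

## 3. Proofs

Throughout, $\|Y\|=(EY^2)^{1/2}$.

**Proof of Lemma 2.1.** Put $p=\bar F(u)$, $N=N(u)$ and $D=e_n(u)-e(u)$. The count $N$ is binomial $(n,p)$, with mean $\lambda$. We have

$$
ND=\sum_{i=1}^n\big(X_i-u-e(u)\big)\mathbb 1_{[X_i>u]}=\lambda L_n(u),
$$

all three expressions being zero when $N=0$. Hence

$$
D-L_n(u)=D\,\frac{\lambda-N}{\lambda}.
\tag{3.1}
$$

Given the set of indices $i$ with $X_i>u$, the corresponding excesses $X_i-u$ are i.i.d. with mean $e(u)$ and variance $\sigma^2(u)$. So $E(D^2\mid N)$ equals $\sigma^2(u)/N$ if $N\ge1$, and $e^2(u)$ if $N=0$. In both cases it is at most $2m(u)/(N+1)$. By (3.1),

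$$
E\big[D-L_n(u)\big]^2\le\frac{2m(u)}{\lambda^2}\,E\,\frac{(N-\lambda)^2}{N+1}.
\tag{3.2}
$$

Now

$$
E\,\frac1{N+1}=\int_0^1E\,t^N\,dt=\int_0^1(1-p+pt)^n\,dt\le\frac1{(n+1)p}\le\frac1\lambda .
\tag{3.3}
$$

Writing $N-\lambda=(N+1)-(\lambda+1)$ and expanding the square, we get

$$
E\,\frac{(N-\lambda)^2}{N+1}=(\lambda+1)^2\,E\,\frac1{N+1}-(\lambda+1)\le1+\frac1\lambda .
$$

Together with (3.2), this is (2.2). $\square$

**Proof of Theorem 2.1.** Since the mean square error is the squared bias plus the variance, it suffices to show that $\|\hat a_{0n}(x)-e(x)\|\to0$.

First fix $x<U_F$, and take $n$ so large that $x+h<U_F$. The weight in (1.2) is then $K$, so

$$
\hat a_{0n}(x)=b_n+L_n(x)+R_n,
\tag{3.4}
$$

where

$$
b_n=\int_{-1}^1K(v)\,e(x+hv)\,dv,\qquad 
R_n=\int_{-1}^1K(v)\big[e_n(x+hv)-e(x+hv)-L_n(x)\big]\,dv .
$$

The functions $\bar F(u)$, $E(X-u)_+$ and $E(X-u)_+^2$ are continuous in $u$, and $\bar F(x)>0$. Hence $e$ and $m$ are continuous at $x$, and $b_n\to e(x)$. As $u\to x$, we also have $\psi_u(X)\to\psi_x(X)$ outside the null event $[X=x]$, with $|\psi_u(X)|\le C(1+|X|)$ for a constant $C$ and all $u$ near $x$. Since $L_n(u)-L_n(x)$ is an average of centred i.i.d. variables, dominated convergence gives

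$$
\sqrt n\,\|L_n(u)-L_n(x)\|=\|\psi_u(X)-\psi_x(X)\|\to0\qquad\text{as }u\to x .
$$

Near $x$, the function $m$ is bounded and $\bar F$ is bounded away from zero. Lemma 2.1 therefore gives $\|e_n(u)-e(u)-L_n(u)\|=O(1/n)$ uniformly in $|u-x|\le h$. Because $K$ is a probability density, Minkowski's inequality yields

$$
\sqrt n\,\|R_n\|\le O(n^{-1/2})+\sup_{|u-x|\le h}\|\psi_u(X)-\psi_x(X)\|\to0 .
\tag{3.5}
$$

Finally, $\|L_n(x)\|=O(n^{-1/2})$. So (3.4) shows that $\|\hat a_{0n}(x)-e(x)\|\to0$.

For the remaining points, $U_F<\infty$. If $x>U_F$ is fixed, then $\hat a_{0n}(x)=e(x)=0$ for large $n$. Now let $x=U_F-\vartheta h$, which includes $x=U_F$ as the case $\vartheta=0$. Almost surely no observation exceeds $U_F$, so $e_n(u)$ and $e(u)$ lie in $[0,(U_F-u)_+]$ for all $u$. By (1.2), almost surely,

$$
|\hat a_{0n}(x)-e(x)|\le 2h\int_{-1}^{\vartheta}|W_0(v,\vartheta)|\,dv+h .
$$

This deterministic bound tends to zero. $\square$

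**Proof of Theorem 2.2.** Put $\tau^2=\sigma^2(x)/\bar F(x)$. The law of $X$ given $X>x$ has no atoms, so $\tau>0$. Centring (3.4) gives

$$
\sqrt n\,\big(\hat a_{0n}(x)-E\hat a_{0n}(x)\big)=\frac1{\sqrt n}\sum_{i=1}^n\psi_x(X_i)+\sqrt n\,(R_n-ER_n).
$$

The first term on the right has norm $\tau$, and it converges in law to $N(0,\tau^2)$ by the central limit theorem. The second has norm at most $\sqrt n\,\|R_n\|$, which tends to zero by (3.5). The triangle inequality now gives $n\operatorname{Var}\hat a_{0n}(x)\to\tau^2$, and Slutsky's lemma gives the normal limit. $\square$
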